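\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\NIA}{\texttt{NIA}}
\newcommand{\QML}{\texttt{QMLHFL}}

\begin{document}
\title{Multi-Layer Hierarchical Federated Learning without Exponential Loss in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorem of Azimi-Abarghouyi and Fischione for $N$-layer quantized federated learning (FL) multiplies the gradient variance by $\prod_n(1+q_n)$, where $q_n$ is the quantization variance at layer $n$. We show that their algorithm does pay this factor, and that a different aggregation rule removes it. With the same network, schedule, quantizers, and assumptions, the new rule attains the statistical rate of unquantized mini-batch SGD. It has no drift term, and the $q_n$ enter only through a weighted sum in a lower-order term. We then characterize the complexity of every architecture by a scalar recursion on its tree. Our method is optimal up to a universal constant among cloud-driven zero-respecting methods. Among all zero-respecting methods, including those with local steps, it is optimal up to a factor $O(\log(N+2))$. Neither factor depends on the number of devices. A variant retains the additive dependence on depth under arbitrarily heterogeneous data.
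\end{abstract}

\begin{IEEEkeywords}
Federated learning, hierarchical systems, quantization, lower bounds, percolation
\end{IEEEkeywords}

\section{Introduction}
In hierarchical FL, updates travel from devices to a cloud through layers of edge servers and are quantized again at each hop. Azimi-Abarghouyi and Fischione~\cite{af} introduced \QML{} for hierarchies of any depth $N$. Consider $M$ devices, $T$ global iterations, and $K$ gradient evaluations per device in each. Let the loss be $L$-smooth, with initial gap $\Delta$ and gradient variance $\sigma^2$. With a tuned learning rate, the leading term of their bound on the squared gradient norm has order
\begin{equation}\label{old}
\sqrt{\rho_N\,\frac{L\Delta\sigma^2}{MKT}},\qquad \rho_N=\prod_{n=1}^N(1+q_n).
\end{equation}
We remove $\rho_N$ from \eqref{old} and determine how fast a given hierarchy can learn.

\subsection{Why a New Aggregation Rule is Necessary}
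\begin{itemize}
\item \textbf{Exponential Cost of Depth:} If every $q_n$ equals $q$, the number of iterations that \eqref{old} requires grows as $(1+q)^N$.
\item \textbf{Limits of a Sharper Analysis:} Proposition~\ref{prop} shows that \QML{} attains \eqref{old} on one-dimensional quadratics. The factor therefore cannot be removed while the algorithm is kept.
\item \textbf{Unused Information:} A sender knows what its quantizer delivered. It can use later transmissions to correct the error, which \QML{} does not do.
\end{itemize}

\subsection{Related Works}
Quantized hierarchical FL was analyzed for two layers in~\cite{liu} and for any depth in~\cite{af}. Both bounds contain the product in \eqref{old}. Without quantization, multi-level SGD under bounded heterogeneity is treated in~\cite{wang}, and gradient correction removes the heterogeneity bound in~\cite{fang}.

For a single layer, Huang et al.~\cite{huang} obtain nearly optimal rates by repeatedly compressing a residual, and they use random sparsifiers to prove lower bounds. Shadowheart SGD~\cite{shadow} is optimal among centralized methods with unbiased compressors. It is the closest single-layer counterpart of our result for the cloud.

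Lower bounds are harder when devices hold identical data and may take local steps. The unquantized convex case was settled up to logarithms in~\cite{wood}. For non-convex losses, Tyurin treats stars~\cite{tyu1} and bandwidth-limited graphs~\cite{tyu2}, where the best method works on a selected subset of the devices. Those bounds lose polylogarithmic factors in $M$. The model of~\cite{tyu2} forwards coordinates exactly, so repeated quantization does not arise there.

We borrow several tools. Quantizing the difference from a shared register comes from DIANA and EF21~\cite{diana,ef21}. Relaying innovations of linear estimates was analyzed for a line of Gaussian channels in~\cite{dom}. The comparison of conductance with percolation on trees is due to Lyons~\cite{lyons}, and we use a time-dependent form of its sharpening by Marchal~\cite{marchal}. Our hard instance builds on the chains of~\cite{carmon,arj}. From~\cite{tyu1} it takes the ideas of requiring several coordinates for progress and of penalizing negative coordinates.

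\subsection{Contributions}
\textit{General Framework:} We propose nested innovation aggregation (\NIA). It uses no more gradients or messages per global iteration than \QML.

\textit{Convergence Analysis:} Under the assumptions of~\cite{af}, we prove the rate $O(\Gamma L\Delta/T+\sqrt{L\Delta\sigma^2/(MKT)})$ with $\Gamma\le1+\sum_nq_n$. Up to a universal factor in time, our guarantee is at least as good as that of~\cite{af} for every parameter choice. We also treat arbitrary data heterogeneity.

\textit{Learning Optimization:} We identify the best node at which to update the model and prove a converse for every architecture. For any fixed depth, and for unquantized networks of any depth, the upper and lower bounds agree up to constants.

\textit{Insights:} The cost of one gradient step is, up to constants, a first-passage time in a network whose links erase messages. Delays add along a path, and this is why the product in \eqref{old} becomes a sum.

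\section{System Model}
We use the model of~\cite{af}, with time counted in gradient evaluations. Table~\ref{tab} collects the notation.

\begin{table}[t]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\toprule
$M$, $M_v$ & Number of devices in total, and under node $v$\\
$M_n$ & Largest $M_v$ in layer $n$\\
$C_n$ & Number of nodes in layer $n$; $C_0=M$\\
$v_n(i)$ & Ancestor of device $i$ in layer $n$; $v_0(i)=i$\\
$P_n$, $K$ & $\tau_1\cdots\tau_n$ with $P_0=1$; $K=P_N$\\
$\rho_n$ & $(1+q_1)\cdots(1+q_n)$ with $\rho_0=1$\\
$\Gamma$ & $1+\sum_{n=1}^Nq_nP_n/K$\\
$\Lambda$ & $\log_2(2+\min\{N,\log_2\rho_N\})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Multi-Layer Setup}
The network is an arbitrary rooted tree with the devices in layer $0$ and the cloud, written $\cl$, in layer $N$. Positive integers $\tau_1,\dots,\tau_N$ fix the schedule. In slot $s=1,2,\dots$, each device first evaluates one stochastic gradient. Then, for $n=1,\dots,N$ in this order, if $P_n$ divides $s$, each node of layer $n-1$ may send its parent one vector through a quantizer $Q_n$. A server scheduled to receive in that slot may then broadcast a model exactly to its subtree. A global iteration consists of $K$ slots.

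In \QML, devices take SGD steps with learning rate $\mu$. Each node $u$ sends the quantized difference between its model and that of its parent $v$. The parent adds these messages to its model with weights $M_u/M_v$ and broadcasts the result.

\subsection{Learning Problem}
The global loss is $F=\frac1M\sum_iF_i$ on $\mathbb R^d$, and the common initial model satisfies $F(w_0)-\inf F\le\Delta$. A random model $\hat w$ is \emph{$\eps$-stationary} if $\E\|\nabla F(\hat w)\|^2\le\eps$. For an $L$-smooth loss, $w_0$ is already $\eps$-stationary when $\eps\ge2L\Delta$. In that case we return $w_0$.

\section{Nested Innovation Aggregation}
\subsection{Algorithm}
Fix a target $\eps$, put $a=\eps/\sigma^2$, and choose a node $r$ as \emph{leader}. The default leader is the cloud. The subtree of $r$ works in epochs, and all gradients in epoch $j$ are evaluated at the same model $w_j$.

Each node $v$ keeps a vector $y_v$ and a scalar precision $c_v$. Write $\theta_v=c_v/(1+c_v)$. Each node $u\ne r$ also shares a vector $h_u$ and a scalar $\eta_u$ with its parent. All of these are zero at the start of an epoch.

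\textbf{Local Update:} After $s$ samples $g_{i,1},\dots,g_{i,s}$, device $i$ sets
\begin{equation}\label{dev}
c_i=as,\qquad y_i=\frac{a}{1+c_i}\sum_{k=1}^sg_{i,k}.
\end{equation}

\textbf{Nested Edge Aggregation at Layer $n$:} At each scheduled transmission, a child $u$ sends $Q_n(y_u-h_u)$. Both ends of the link update
\begin{align}
h_u&\leftarrow h_u+Q_n(y_u-h_u)/(1+q_n),\label{link}\\
\eta_u&\leftarrow\eta_u+(\theta_u-\eta_u)/(1+q_n).\label{eta}
\end{align}
The parent $v$ then sums over its children:
\begin{equation}\label{srv}
c_v=\sum_u\frac{\eta_u}{1-\eta_u},\qquad
y_v=\frac1{1+c_v}\sum_u\frac{h_u}{1-\eta_u}.
\end{equation}

\textbf{Model Update:} The scalars are deterministic and can be computed in advance. Let $c_v(s)$ be the precision after slot $s$ when the recursion runs without resets, and define
\begin{equation}\label{tv}
t_v=\min\{s:\ c_v(s)\ge1\}.
\end{equation}
For $v$ in layer $n$, this is a multiple of $P_n$, and it is finite by Lemma~\ref{perc}. An epoch lasts $t_r$ slots. At its end, the leader broadcasts
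\[
w_{j+1}=w_j-\frac{y_r}{2L\theta_r}.
\]
After $J$ epochs, it outputs $\hat w$, drawn uniformly from $w_0,\dots,w_{J-1}$.

\subsection{Quantization}
\textbf{Assumption 1 (Unbiased Quantization):} Every use of $Q_n$ has fresh independent randomness, and for all $x$,
\[
\E Q_n(x)=x,\qquad\E\|Q_n(x)-x\|^2\le q_n\|x\|^2.
\]

\textbf{Example.} The \emph{erasure quantizer} returns $(1+q_n)x$ with probability $1/(1+q_n)$, and zero otherwise. In the first case we call the transmission \emph{open}. This quantizer meets Assumption~1 with equality, also when it is applied independently to each coordinate. With it, \eqref{link} either copies $y_u$ into $h_u$ or does nothing.

\section{Convergence Analysis}
\textbf{Assumption 2 (Smoothness):} $\nabla F$ is $L$-Lipschitz.

\textbf{Assumption 3 (Gradient Variance):} Every stochastic gradient has fresh independent randomness, mean $\nabla F$ at the queried point, and variance at most $\sigma^2$, where $\sigma>0$.

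These are the assumptions of~\cite{af}, with the independence used in its proof made explicit. Theorem~1 of~\cite{af} bounds $\frac1T\sum_{t<T}\E\|\nabla F(w_t)\|^2$ for \QML{} by
\begin{multline}\label{src}
\frac{2\Delta}{\mu KT}+\frac{L\mu\sigma^2\rho_N}{M}\\
+\frac{L^2\mu^2\sigma^2}{2}\sum_{n=0}^{N-1}\frac{C_n}{M}(P_{n+1}-P_n)\rho_n .
\end{multline}
Unrolling the recursion in its learning-rate condition shows that this condition implies
\begin{equation}\label{cond}
L\mu\Bigl(K+\frac1M\max_i\sum_{n=1}^Nq_nP_nM_{v_{n-1}(i)}\frac{\rho_N}{\rho_n}\Bigr)\le1 .
\end{equation}

\begin{theorem}\label{main}
Under Assumptions 1--3, for every architecture and every leader $r$, \NIA{} satisfies
\[
\frac1J\sum_{j=0}^{J-1}\E\|\nabla F(w_j)\|^2\le\frac{4L\Delta}{J}+\frac\eps2 .
\]
In particular, it finds an $\eps$-stationary model within $10\,t_rL\Delta/\eps$ slots.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{A}.\end{IEEEproof}

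Two consequences, proved in Appendix~\ref{B}, compare this with \eqref{src}. In both, the cloud is the leader.

\begin{corollary}\label{c1}
Within $T$ global iterations, \NIA{} achieves
\begin{equation}\label{rate}
\E\|\nabla F(\hat w)\|^2\le\frac{80\,\Gamma L\Delta}{T}+7\sqrt{\frac{L\Delta\sigma^2}{MKT}} .
\end{equation}
\end{corollary}

\begin{corollary}\label{c2}
For every $\mu>0$ satisfying \eqref{cond}, \NIA{} achieves, within $23T$ global iterations,
\[
\E\|\nabla F(\hat w)\|^2\le\frac{2\Delta}{\mu KT}+\frac{L\mu\sigma^2\rho_N}{M}.
\]
This is \eqref{src} without its last term.
\end{corollary}

\begin{remark}
The second term of \eqref{rate} is the optimal rate for $MKT$ stochastic gradients even when communication is unconstrained~\cite{arj}.
\end{remark}

\begin{remark}
If $\tau_n\ge2$ for all $n\ge2$, then $\Gamma\le1+2\max_nq_n$, so \eqref{rate} is independent of the depth. The weight of $q_n$ in $\Gamma$ is smallest at the lowest layers, whose frequent transmissions correct errors quickly. In \eqref{src}, these layers are the most sensitive ones.
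\end{remark}

The next result shows that the gain is not an artifact of comparing upper bounds.

\begin{proposition}\label{prop}
For every architecture, $T\ge2$, and $0<\mu\le1/L$, there is an instance satisfying Assumptions 1--3 on which \QML{} has
\[
\frac1T\sum_{t<T}\E\|\nabla F(w_t)\|^2\ge\min\Bigl\{L\Delta,\sqrt{\frac{\rho_NL\Delta\sigma^2}{120MKT}}\Bigr\}.
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{C}.\end{IEEEproof}

Assumption~3 requires every device to be unbiased for the global gradient. We now drop this requirement.

\textbf{Assumption 4 (Arbitrary Heterogeneity):} Assumption~3 holds at device $i$ with $\nabla F_i$ in place of $\nabla F$. Moreover, $\frac1M\sum_i\|\nabla F_i(w)-\nabla F_i(w')\|^2\le L^2\|w-w'\|^2$ for all $w,w'$.

\emph{Persistent} \NIA{} uses epochs of $2t$ slots, where $t\ge4K\Gamma$ is a multiple of $K$. In the first half of epoch $j$, device $i$ sets $y_i$ to the mean of $t$ samples at $w_j$. In the second half, the links run \eqref{link} and the servers use $y_v=\sum_u(M_u/M_v)h_u$. The cloud then sets $w_{j+1}=w_j-y_{\cl}/(2L)$. The registers $h_u$ start at zero and are never reset. Before epoch $0$, there are $k\ge0$ warm-up epochs in which the model stays at $w_0$.

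\begin{theorem}\label{het}
Let $G^2=\frac1M\sum_i\|\nabla F_i(w_0)\|^2$. Under Assumptions 1 and 4, persistent \NIA{} satisfies
\[
\frac1J\sum_{j<J}\E\|\nabla F(w_j)\|^2\le\frac{4L\Delta+4^{-k}G^2}{J}+\frac{2\sigma^2}{Mt}.
\]
Hence the number of global iterations needed for $\eps$-stationarity is
\[
O\Bigl(\Bigl(\Gamma+\frac{\sigma^2}{MK\eps}\Bigr)\Bigl(\frac{L\Delta}{\eps}+\log\Bigl(1+\frac{G^2}{L\Delta}\Bigr)\Bigr)\Bigr).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{D}.\end{IEEEproof}

\section{Learning Optimization}
We return to Assumptions 1--3. Theorem~\ref{main} suggests choosing a leader that attains
\[
t_{\min}=\min_vt_v .
\]
It is found by running the scalar recursion until some precision reaches $1$. We show that little more can be gained by any other design.

Take $w_0=0$. A node \emph{knows} a coordinate once that coordinate has been nonzero in one of its stochastic gradients or received vectors. A method is \emph{zero-respecting} if each node's queries, messages, and output are supported on coordinates that it knows. This standard class~\cite{carmon,huang,tyu2} allows local steps, momentum, and error feedback, and it contains \QML{} and \NIA. Such a method is \emph{cloud-driven} if all its queries and its output are supported on coordinates known to the cloud. In the converse, we allow unlimited downlink communication.

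\begin{theorem}\label{lower}
There is a universal constant $c>0$ with the following property. For every architecture, all $\tau_n$, $q_n$, $L$, $\Delta$, $\sigma$, and every $\eps\le cL\Delta$, there are a dimension, a loss, a gradient oracle, and quantizers satisfying Assumptions 1--3 such that any zero-respecting method that outputs an $\eps$-stationary model after $S$ slots has
\[
S\ge c\,\frac{t_{\min}}{\Lambda}\,\frac{L\Delta}{\eps}.
\]
If the method is cloud-driven, then $S\ge c\,t_{\cl}L\Delta/\eps$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{E}.\end{IEEEproof}

The cloud-driven complexity is therefore $\Theta(t_{\cl}L\Delta/\eps)$. The general complexity is $t_{\min}L\Delta/\eps$ up to a factor $O(\Lambda)$, where $\Lambda\le\log_2(N+2)$.

As a special case, suppose that all $q_n=0$. Then $\Lambda=1$, and a node $v$ in layer $n$ has $c_v(s)=aM_vs$ at multiples of $P_n$. This gives a closed form.

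\begin{corollary}
Without quantization, and for $\eps\le cL\Delta$, the optimal number of slots over all zero-respecting methods is
\[
\Theta\Bigl(\frac{L\Delta}{\eps}\min_{0\le n\le N}\Bigl\{P_n+\frac{\sigma^2}{M_n\eps}\Bigr\}\Bigr),
\]
with universal constants.
\end{corollary}

\begin{remark}\label{upload}
A leader below the cloud holds its output locally. After $O(\Gamma\log(2+L\Delta/\eps))$ further global iterations, the cloud holds a $4\eps$-stationary model; see Appendix~\ref{B}.
\end{remark}

\section{Conclusions}
The exponential loss with depth in multi-layer quantized FL comes from the aggregation rule. Sending innovations removes it, and a scalar recursion gives the resulting complexity on every tree. Our converse concerns zero-respecting methods and worst-case quantizers, and \NIA{} requires known bounds $L$, $\sigma^2$, and $q_n$. We have not evaluated the method experimentally. Two questions remain open: whether the factor $\Lambda$ can be removed, and what the exact complexity of each architecture is under heterogeneous data.

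\appendices
\section{Proof of Theorem~\ref{main}}\label{A}
\begin{lemma}\label{cmp}
Let $e_1,e_2,\dots$ be a finite martingale difference sequence. Let $x_k=b_k+\sum_{l<k}\alpha_{kl}e_l$, with deterministic vectors $b_k$ and deterministic scalars $\alpha_{kl}$. Suppose that $\E\|e_k\|^2\le s_k+\omega_k\E\|x_k\|^2$ with $s_k,\omega_k\ge0$, and define
\[
V_k=s_k+\omega_k\Bigl(\|b_k\|^2+\sum_{l<k}\alpha_{kl}^2V_l\Bigr).
\]
Then $\E\|\sum_l\alpha_le_l\|^2\le\sum_l\alpha_l^2V_l$ for all deterministic scalars $\alpha_l$. Equality holds if it holds in every hypothesis.
\end{lemma}
\begin{IEEEproof}
Martingale differences are orthogonal, so $\E\|x_k\|^2=\|b_k\|^2+\sum_{l<k}\alpha_{kl}^2\E\|e_l\|^2$. Induction gives $\E\|e_k\|^2\le V_k$, with equality in the stated case. Orthogonality then gives the claim.
\end{IEEEproof}

An epoch of \NIA{} has this form. A sampling error has $(s_k,\omega_k)=(\sigma^2,0)$. A quantization error has $(s_k,\omega_k)=(0,q_n)$, and $x_k$ is the quantizer input. Thus erasure quantizers maximize the variance of every register, while the means do not depend on the quantizers.

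\begin{lemma}\label{var}
Condition on the past at the start of epoch $j$, and let $g=\nabla F(w_j)$. Throughout the epoch, $\E y_v=\theta_vg$ and
\[
\E\|y_v-\theta_vg\|^2\le\theta_v(1-\theta_v)\max\{\|g\|^2,\eps\}.
\]
\end{lemma}
\begin{IEEEproof}
Induction on \eqref{dev}--\eqref{srv} gives $\E y_v=\theta_vg$ and $\E h_u=\eta_ug$. The $V_k$ are linear, with nonnegative coefficients, in $\|g\|^2$ and $\sigma^2=\eps/a$. It therefore suffices to prove that $\operatorname{Var}y_v=\theta_v(1-\theta_v)$ in the scalar model with $g=1$, independent samples of variance $1/a$, and erasure quantizers.

In this model use the inner product $\langle X,Y\rangle=\E XY$. Let $\mathcal V_v$ be the span of the samples or uplink messages that $v$ has obtained. Let $\mathcal W_u$ be the span of the messages that $u$ has sent. We claim that $y_v$ and $h_u$ are the orthogonal projections of the constant $1$ onto $\mathcal V_v$ and $\mathcal W_u$. This holds initially, and we check each type of update.

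\emph{Device.} For $k\le s$, we have $\langle y_i,g_{i,k}\rangle=a(s+1/a)/(1+as)=1=\langle1,g_{i,k}\rangle$.

\emph{Link.} Each earlier message of $u$ is an element of $\mathcal V_u$ plus a combination of the quantization errors of $u$. The variable $1-y_u$ is orthogonal to $\mathcal V_u$. It involves none of those errors, so it is orthogonal to them too. Hence $1-y_u\perp\mathcal W_u$. Since also $1-h_u\perp\mathcal W_u$, the input $x=y_u-h_u$ is orthogonal to $\mathcal W_u$, and so is the new message $Q_n(x)$. Moreover,
\[
\langle1,Q_n(x)\rangle=\langle1,x\rangle=\langle y_u,x\rangle=\langle x,x\rangle,
\]
while $\langle Q_n(x),Q_n(x)\rangle=(1+q_n)\langle x,x\rangle$. The projection therefore increases by $Q_n(x)/(1+q_n)$, as in \eqref{link}.

\emph{Server.} Let $u$ be a child of $v$ and $X\in\mathcal W_u$. Then $\langle h_u,X\rangle=\E X$. For any other child $u'$, independence gives $\langle h_{u'},X\rangle=\eta_{u'}\E X$. Thus
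\[
\langle y_v,X\rangle=\frac{\E X}{1+c_v}\Bigl(\frac1{1-\eta_u}+\sum_{u'\ne u}\frac{\eta_{u'}}{1-\eta_{u'}}\Bigr)=\E X .
\]
This proves the claim. It follows that $\E y_v^2=\langle1,y_v\rangle=\theta_v$.
\end{IEEEproof}

At the end of an epoch, $(1-\theta_r)/\theta_r=1/c_r\le1$. So $y_r/\theta_r$ is unbiased for $g$ and has second moment at most $2\|g\|^2+\eps$. Smoothness gives
\[
\E F(w_{j+1})\le\E F(w_j)-\frac{\E\|\nabla F(w_j)\|^2}{4L}+\frac{\eps}{8L}.
\]
Summing proves the bound. For $\eps<2L\Delta$, take $J=\lceil8L\Delta/\eps\rceil\le10L\Delta/\eps$. \hfill$\blacksquare$

\section{Proofs of Corollaries~\ref{c1} and~\ref{c2}}\label{B}
For $\kappa\ge2$, define the following \emph{spreading process}. In each slot, each device makes a discovery with probability $p=\kappa a/(1+\kappa a)$. Each scheduled transmission into layer $n$ is open with probability $1/(1+q_n)$. All these coins are independent. A device is \emph{informed} from its first discovery on. A server is informed from the first open transmission by an informed child on. Let $\pi_v(s)$ be the probability that $v$ is informed by the end of slot $s$.

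\begin{lemma}\label{perc}
We have $1-\pi_v(s)\ge e^{-\kappa c_v(s)}$. If $v$ lies in layer $n$ and $t$ is a positive multiple of $P_n$, then
\begin{equation}\label{restart}
t_v\le t\,\lceil\kappa/\pi_v(t)\rceil .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $\psi(\theta)=e^{-\kappa\theta/(1-\theta)}$ is convex on $[0,1)$, because $\psi''=\psi\,\kappa(\kappa-2+2\theta)/(1-\theta)^4$. Let $\tilde\pi_u$ be the probability that $u$ has made an open transmission while informed. We show by induction that $1-\pi_v\ge\psi(\theta_v)$ and $1-\tilde\pi_u\ge\psi(\eta_u)$.

At a device, $(1-p)^s\ge e^{-\kappa as}$. A transmission replaces $\tilde\pi_u$ by $\tilde\pi_u+(\pi_u-\tilde\pi_u)/(1+q_n)$. This is the same convex combination as in \eqref{eta}, so convexity preserves the inequality. At a server, independence of the subtrees gives
\[
1-\pi_v=\prod_u(1-\tilde\pi_u)\ge\prod_u\psi(\eta_u)=e^{-\kappa c_v}.
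\]

Now let $k=\lceil\kappa/\pi_v(t)\rceil$. Consecutive windows of length $t$ give independent chances to inform $v$. Hence $e^{-\kappa c_v(kt)}\le(1-\pi_v(t))^k\le e^{-\kappa}$, so $c_v(kt)\ge1$.
\end{IEEEproof}

View a discovery as a packet that moves up at each open transmission. After reaching layer $n-1$, it waits at most $P_n-P_{n-1}$ slots for a first attempt. Failed attempts cost $q_nP_n$ more slots on average. Its expected delay to the cloud is thus at most
\begin{equation}\label{delay}
\sum_{n=1}^N(P_n-P_{n-1}+q_nP_n)=K\Gamma-1 .
\end{equation}
In the rest of this appendix, $\kappa=2$.

\textbf{Corollary~\ref{c1}:} Some device makes a discovery in a given slot with probability at least $2aM/(1+2aM)$. By \eqref{delay}, the expected slot in which the cloud is informed is at most $K\Gamma+1/(2aM)$. By Lemma~\ref{perc}, it is at least $\sum_{0\le s<t_{\cl}}(1-\pi_{\cl}(s))\ge e^{-2}t_{\cl}$. Therefore
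\[
t_{\cl}\le8K\Gamma+\frac{4\sigma^2}{M\eps}.
\]
By Theorem~\ref{main}, $KT$ slots suffice whenever
\[
\frac{80\,\Gamma L\Delta}{T\eps}+\frac{40L\Delta\sigma^2}{MKT\eps^2}\le1 .
\]
This holds when $\eps$ is the right side of \eqref{rate}. \hfill$\blacksquare$

\textbf{Corollary~\ref{c2}:} Let $\eps$ be the claimed bound. For a device $i$ and a slot $s\le K$, the \emph{route} of $(i,s)$ consists of the first transmission at or after slot $s$ on each link from $i$ to the cloud. Let $X_{i,s}=\rho_N/p$ if $i$ makes a discovery in slot $s$ and its whole route is open, and let $X_{i,s}=0$ otherwise. The average $Z$ of these $MK$ variables has mean $1$, and $Z>0$ implies that the cloud is informed by slot $K$.

If two distinct pairs share exactly the transmissions into layers $m,\dots,N$, the product of their variables has mean
\[
\frac{\rho_N}{\rho_{m-1}}=1+\sum_{n\ge m}q_n\frac{\rho_N}{\rho_n}.
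\]
The case $m=N+1$ covers disjoint routes. A diagonal term equals the value for $m=1$ plus $\rho_N(1-p)/p=\rho_N/(2a)$. The transmission of $(i,s)$ into layer $n$ is shared by $P_nM_{v_{n-1}(i)}$ pairs. By \eqref{cond} and the choice of $\eps$,
\[
K\,\E Z^2\le\frac1{L\mu}+\frac{\rho_N}{2aM}\le\frac{3}{2L\mu}.
\]
Cauchy--Schwarz gives $\pi_{\cl}(K)\ge1/\E Z^2$. Then \eqref{restart} gives $t_{\cl}\le3K\,\E Z^2\le9/(2L\mu)$. Theorem~\ref{main} needs at most $45\Delta/(\mu\eps)\le23KT$ slots. \hfill$\blacksquare$

\textbf{Remark~\ref{upload}:} Reset the registers, set $y_r=\hat w-w_0$, and run \eqref{link} along the path to the cloud with $y_v=h_u$. By Lemma~\ref{cmp}, \eqref{delay}, and Markov's inequality, the mean squared error after $k\lceil2\Gamma\rceil$ full global iterations is at most $2^{-k}\E\|\hat w-w_0\|^2$. The second-moment bound in Appendix~\ref{A} gives $\E\|\hat w-w_0\|^2\le J^2\eps/L^2$. Taking $k=\lceil2\log_2J\rceil$ and using smoothness proves the remark.

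\section{Proof of Proposition~\ref{prop}}\label{C}
Take $F(w)=\lambda w^2/2$ with $0<\lambda\le L$ and $w_0^2=2\Delta/\lambda$. Use erasure quantizers and independent gradient errors $\xi_{i,s}=\pm\sigma$. One global iteration of \QML{} has the form
\[
w_{t+1}=Aw_t+\sum_{i,\,s\le K}B_{i,s}\xi_{i,s}.
\]
The coefficients depend only on the erasure coins and are affine in each coin. Averaging over a coin thus replaces that use of a quantizer by the identity. In particular, $\E A=(1-\mu\lambda)^K$.

The route of $(i,s)$ is open with probability $1/\rho_N$. Condition on this event and average over the other coins. The perturbation $-\mu\xi_{i,s}$ is then multiplied by $1-\mu\lambda$ in each later slot, and by $(1+q_n)M_u/M_v$ on each link $u\to v$ of its route. So the conditional mean of $B_{i,s}$ is $-\mu\rho_N(1-\mu\lambda)^{K-s}/M$.

Put $\beta=(1-\mu\lambda)^2$. Jensen's inequality gives
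\[
\E w_{t+1}^2\ge\beta^K\E w_t^2+\frac{\mu^2\sigma^2\rho_N}{M}\sum_{s=1}^K\beta^{K-s}.
\]
Since $1-\beta\le2\mu\lambda$,
\[
\E F'(w_t)^2\ge2\lambda\Delta\beta^{Kt}+(1-\beta^{Kt})\frac{\lambda\mu\sigma^2\rho_N}{2M}.
\]
For $\lambda=\min\{L,1/(4\mu KT)\}$, the first term is at least $\lambda\Delta$ for all $t\le T$. This proves the claim if $\mu LKT\le1/4$. Otherwise it gives the lower bound $\Delta/(4\mu KT)$.

In the latter case, consider also $\lambda=L$. Then $1-\beta^{Kt}\ge1-e^{-1/4}\ge1/5$ for $t\ge T/2$, which covers at least a third of the indices. The average is thus at least $L\mu\sigma^2\rho_N/(30M)$. The larger of the two lower bounds is at least their geometric mean. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{het}}\label{D}
\textbf{Splitting:} Write each register as a signal part plus a noise part. At a device, these are $y_i'=\nabla F_i(w_j)$ and $y_i''=y_i-y_i'$. Suppose that a quantizer has input $x=x'+x''$ and error $e$. Assign to the two parts the errors
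\[
e'=\frac{x^\top x'}{\|x\|^2}\,e,\qquad e''=\frac{x^\top x''}{\|x\|^2}\,e,
\]
both zero if $x=0$. They sum to $e$ and have conditional mean zero. Their conditional second moments are at most $q_n\|x'\|^2$ and $q_n\|x''\|^2$. Hence Lemma~\ref{cmp} applies to each part.

\textbf{Noise Part:} Apply Lemma~\ref{cmp} to the entire run. In the extremal model, the inputs are independent with variance $\sigma^2/t$, and the links copy or do nothing. The cloud then holds $1/M$ times a sum of at most one input per device, selected by the erasure coins. Therefore $\E\|y''_{\cl}\|^2\le\sigma^2/(Mt)$.

\textbf{Signal Part:} Let $F_v$ be the mean loss of the devices under $v$. For $0\le n<N$, define
\[
d_v=h_v'-\nabla F_v(w_j),\qquad R_n=\frac1M\sum_i\|d_{v_n(i)}\|^2 .
\]
Condition on the past at the start of the transmission phase of epoch $j$, and use Lemma~\ref{cmp} to pass to erasure quantizers.

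By induction over the transmissions, $d_v$ is always an average of $M_v$ terms, one for each device $i$ under $v$. The term of $i$ is zero once a packet that started at $i$ has crossed the uplink of $v$. Until then, it is the starting value of $d_u$ for some $u$ on the path from $i$ to $v$. The distribution of the layer of $u$ depends only on the layer of $v$. By \eqref{delay} and Markov's inequality, the packet fails to cross within $t$ slots with probability at most $1/4$. Jensen's inequality now gives
\[
\E R_n^{\rm end}\le\sum_{l\le n}\alpha_{nl}\,\E R_l^{\rm start},\qquad\sum_l\alpha_{nl}\le\frac14,
\]
with deterministic $\alpha_{nl}\ge0$.

Let $\mathcal E_j=\max_n\E R_n^{\rm end}$ in epoch $j$, and let $\delta_j=\E\|w_{j+1}-w_j\|^2$. Then $\mathcal E_0\le4^{-k-1}G^2$. By Assumption~4, $\mathcal E_{j+1}\le\frac14(2\mathcal E_j+2L^2\delta_j)$. Consequently,
\begin{equation}\label{sumE}
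\sum_{j<J}\mathcal E_j\le2\mathcal E_0+L^2\sum_{j<J}\delta_j .
\end{equation}

\textbf{Final Bound:} At the end of epoch $j$, we have $\E\|y_{\cl}-\nabla F(w_j)\|^2\le2\mathcal E_j+2\sigma^2/(Mt)$. Smoothness and the identity $2g^\top y=\|g\|^2+\|y\|^2-\|g-y\|^2$ give
\begin{multline*}
\E F(w_{j+1})\le\E F(w_j)-\frac{\E\|\nabla F(w_j)\|^2}{4L}\\
-\frac{L\delta_j}{2}+\frac{\mathcal E_j}{2L}+\frac{\sigma^2}{2LMt}.
\end{multline*}
Sum over $j$ and use \eqref{sumE}. The $\delta_j$ cancel, which proves the bound. For the complexity, take $k=\lceil\log_4(1+G^2/(L\Delta))\rceil$, $J=\lceil10L\Delta/\eps\rceil$, and the smallest admissible $t\ge4\sigma^2/(M\eps)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{lower}}\label{E}
Here the spreading process has $\kappa=64$. A device can learn from all its ancestors at once, so we first bound their combined knowledge.

\begin{lemma}\label{anc}
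There is a universal constant $C$ with the following property. If $t$ is a positive multiple of $P_n$ and $C\Lambda t\le t_{\min}$, then for each device $i$, the probability that at least one of $v_0(i),\dots,v_n(i)$ is informed by slot $t$ is at most $1/8$.
\end{lemma}
\begin{IEEEproof}
\emph{Grouping the layers.} Let $b_l$ be the probability that a given device's own discovery reaches layer $l$ by slot $t$. It is the same for all devices. All links up to layer $n$ transmit in slot $t$, so $b_0\ge\dots\ge b_n\ge b_0/\rho_N$.

Set $k_0=0$, and let $k_{j+1}$ be the first layer $l\le n$ with $b_l<b_{k_j}/2$. Stop at $k_m$ when there is none, and put $k_{m+1}=n+1$. Then $m\le\min\{N,\log_2\rho_N\}$. Group $j$ consists of the layers $k_j,\dots,k_{j+1}-1$. Put $\nu_j=b_{k_j}M_{k_{j+1}-1}$.

If one of $v_0(i),\dots,v_n(i)$ is informed, then the discovery of some device $i'$ has reached the lowest common ancestor of $i$ and $i'$, in a layer at most $n$. By a union bound, this has probability at most $\sum_j\nu_j$. We suppose that $\sum_j\nu_j>1/8$ and prove that $t_{\min}=O(\Lambda t)$.

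\emph{A second-moment bound.} Fix $j_0\le j$ and put $\nu_l'=\nu_l(3/2)^{(l-j_0)_+}$. Let $v$ be a node with the most devices in layer $k_{j+1}-1$. We claim that
\begin{equation}\label{boost}
\pi_v\bigl((2(j-j_0)+2)t\bigr)\ge\frac{\nu_j'/2}{1+\sum_{l\le j}\nu_l'} .
\end{equation}

Divide time into windows of length $t$. A packet present in layer $l$ at the start of a window reaches layer $l'$ within that window with probability at least $b_{l'}/b_l$, since an earlier start can only help. Let $\beta=b_{k_{l+1}}/b_{k_l}<1/2$. Given two windows, the packet crosses from $k_l$ to $k_{l+1}$ with probability at least $2\beta-\beta^2\ge3\beta/2$.

For each device $i$ under $v$, define decreasing events $A_i^0,\dots,A_i^j$. For $l\le j_0$, the event $A_i^l$ says that the discovery of $i$ reaches layer $k_l$ in the first window. For each later $l$, it also requires a crossing from $k_{l-1}$ to $k_l$ in the next two windows. Thin these events with private coins of $i$, so that
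\[
\Pr(A_i^l)=b_{k_l}(3/2)^{(l-j_0)_+}.
\]
Let $A_i$ be $A_i^j$ together with a crossing from layer $k_j$ to $v$ in one more window. This last crossing has probability at least $1/2$. So $Z=\sum_i\mathbf 1_{A_i}$ has $\E Z\ge\nu_j'/2$.

Suppose that $i'\ne i$ and that their lowest common ancestor lies in group $l$. Then $A_{i'}\subseteq A_{i'}^l$, and $A_{i'}^l$ is independent of $A_i$ because they use disjoint coins. For each $i$, there are at most $M_{k_{l+1}-1}$ such devices $i'$. Hence $\E Z^2\le(1+\sum_{l\le j}\nu'_l)\,\E Z$. Cauchy--Schwarz gives \eqref{boost}.

\emph{Choosing the groups.} Let $j^*$ be the first index with $\sum_{l\le j^*}\nu_l>1/8$. Put $\lambda=\lceil\log_{5/4}(m+2)\rceil=O(\Lambda)$.

If $\nu_j\ge1/(16\lambda)$ for some $j\le j^*$, take $j_0=j$. Then \eqref{boost} gives
\[
\pi_v(2t)\ge\frac{\nu_j/2}{9/8+\nu_j}\ge\frac1{38\lambda}.
\]

Otherwise the indices below $\lambda$ contribute less than $1/16$ to $\sum_{l\le j^*}\nu_l$. So some $j_1\in[\lambda,j^*]$ has $\nu_{j_1}\ge1/(16(m+1))$. Put $j_0=j_1-\lambda$, and choose $j\in(j_0,j_1]$ to maximize $\nu_j(5/4)^{j-j_0}$. Then $\nu_j'\ge\nu_{j_1}(5/4)^\lambda\ge1/16$, and $\nu_l'\le(5/6)^{j-l}\nu_j'$ for $j_0<l\le j$. Thus
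\[
\pi_v((2\lambda+2)t)\ge\frac{\nu_j'/2}{9/8+6\nu_j'}\ge\frac1{48}.
\]
In both cases, \eqref{restart} gives $t_v=O(\lambda t)$.
\end{IEEEproof}

\textbf{The Loss:} Put $H=\lfloor L\Delta/(6528\eps)\rfloor$, which is at least $4$ if $c$ is small. Put $D=\lceil32\ln(2MH)\rceil$. A point $x\in\mathbb R^{HD}$ has $H$ blocks of $D$ coordinates. Define $z_0=1$ and
\[
u_{jk}=\sqrt D\,x_{jk},\qquad z_j=\frac1D\sum_{k=1}^D\tanh u_{jk}.
\]
Let $\Psi$ vanish on $(-\infty,1/4]$ and have as its derivative the symmetric triangle of height $4$ on $[1/4,3/4]$. Then $\Psi=1$ on $[3/4,\infty)$, and $\Psi'$ is $16$-Lipschitz. Set
\[
f_0=-\sum_{j=1}^H\Psi(z_{j-1})(1+z_j),\quad f=f_0+\sum_{j,k}\min\{x_{jk},0\}^2 .
\]
Differentiating gives
\begin{equation}\label{grad}
\frac{\partial f_0}{\partial x_{jk}}=-\bigl[\Psi(z_{j-1})+\Psi'(z_j)(1+z_{j+1})\bigr]\frac{1-\tanh^2u_{jk}}{\sqrt D},
\end{equation}
where the term with $\Psi'$ is absent for $j=H$. We need three properties, whose constants do not depend on $D$.

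(i) $f(0)-\inf f\le2H$, since $f(0)\le0$ and $f\ge-2H$.

(ii) $f$ is $51$-smooth. As a function of $z\in[-1,1]^H$, $f_0$ has partial derivatives bounded by $9$. Its Hessian is tridiagonal almost everywhere, with absolute row sums at most $32+4+4=40$. The map $x\mapsto z$ is $1$-Lipschitz. The Hessians of the $z_j$ are diagonal, have disjoint supports, and have entries bounded by $1$. So $f_0$ is $49$-smooth in $x$, and the penalty adds $2$.

(iii) If block $H$ is zero, then $\|\nabla f\|\ge1/4$. Indeed, take the first $j$ with $z_j<3/4$, so that $\Psi(z_{j-1})=1$. By \eqref{grad},
\begin{align*}
-\sqrt D\,\frac{\partial f}{\partial x_{jk}}&\ge1-\tanh^2u_{jk}+2\max\{-u_{jk},0\}\\
&\ge1-\tanh u_{jk}.
\end{align*}
By Cauchy--Schwarz, block $j$ of $\nabla f$ has norm at least $1-z_j>1/4$.

Let $\gamma=8\sqrt\eps$, and give every device the loss
\[
F(w)=\frac{51\gamma^2}{L}f(x),\qquad x=\frac{Lw}{51\gamma}.
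\]
This loss is $L$-smooth, its initial gap is at most $\Delta$, and $\nabla F=\gamma\nabla f$. Whenever block $H$ is zero, $\|\nabla F\|^2\ge4\eps$.

\textbf{The Oracle and Quantizers:} Let $\phi=1+\max\{j\ge0:z_j>1/4\}$. By \eqref{grad}, $\nabla f_0$ vanishes beyond block $\phi$ and has norm at most $1$ on that block. The oracle draws independent Bernoulli$(p)$ variables $\zeta_1,\dots,\zeta_D$. It returns $\gamma\nabla f$, except that entry $(\phi,k)$ of $\nabla f_0$ is multiplied by $\zeta_k/p$ when $\phi\le H$. The oracle is unbiased, and its variance is at most $\gamma^2(1-p)/p=\sigma^2$. The quantizers erase each coordinate independently.

Call a query \emph{$j$-sparse} if it is zero beyond block $j$ and has at most $D/4$ nonzero entries in block $j$. Such a query has $\phi\le j$, so the answer is zero beyond block $j$. An entry $(j,k)$ that is zero in the query can be nonzero in the answer only if $\zeta_k=1$.

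\textbf{General Methods:} Let $\ell=t_{\min}/(C\Lambda)$. Each slot reveals at most one new block, so $S\ge H$. This proves the claim if $\ell<1$.

Otherwise, take the largest $n$ with $P_n\le\ell$, and put $t=P_n\lfloor\ell/P_n\rfloor\ge\ell/2$. Cut time after every multiple of $t$ and, if $n<N$, after every multiple of $P_{n+1}$. Each resulting window starts after a multiple of $P_n$ and has at most $t$ slots. Layers above $n$ receive messages only after its last query. Since $P_{n+1}>t$ when $n<N$, the first $S$ slots meet at most $1+2S/t$ windows.

In window $j$, the oracle coins $\zeta_k$ and the erasure coins of coordinate $(j,k)$ define a spreading process, started afresh. These processes are independent for $k=1,\dots,D$. Let $\mathcal G$ be the event that, for each $j\le H$ and each device $i$, at most $D/4$ of them inform one of $v_0(i),\dots,v_n(i)$ within window $j$. This event depends only on the coins. By Lemma~\ref{anc} and Hoeffding's inequality,
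\[
\Pr(\mathcal G)\ge1-MHe^{-D/32}\ge\frac12 .
\]

We show that, on $\mathcal G$, no node knows a coordinate beyond block $j$ at the end of window $j$. Assume this for $j-1$. As long as all queries in window $j$ have been $j$-sparse, a node knows $(j,k)$ only if it or one of its ancestors is informed in process $k$. Oracle calls and downlinks clearly preserve this statement. An uplink can convey $(j,k)$ only if it is open. In that case, either the sender is informed and informs the receiver, or the receiver or one of its ancestors is informed already. So uplinks preserve the statement too.

On $\mathcal G$, the next query is therefore again $j$-sparse. By induction all queries in the window are $j$-sparse, which proves the claim for $j$.

If $1+2S/t\le H-1$, then on $\mathcal G$ block $H$ of the output is zero, and so $\E\|\nabla F(\hat w)\|^2\ge2\eps$. Hence $S>(H-2)t/2\ge H\ell/8$. This is the first bound.

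\textbf{Cloud-Driven Methods:} Use windows of length
\[
t=K\max\{1,\lfloor t_{\cl}/(513K)\rfloor\}\ge t_{\cl}/1026 .
\]
If $t=K$, the cloud receives nothing before the last query of a window. By induction, all queries in window $j$ are then $j$-sparse.

If $t>K$, then $\pi_{\cl}(t)\le1/8$, since otherwise \eqref{restart} would give $t_{\cl}\le512t<t_{\cl}$. Let $\mathcal G$ now be the event that, in each of the first $H$ windows, at most $D/4$ of the processes inform the cloud. Again $\Pr(\mathcal G)\ge1/2$. The cloud has no ancestors, and queries use only coordinates that it knows. The preceding induction therefore shows that, on $\mathcal G$, all queries in window $j$ are $j$-sparse.

In both cases $S>(H-1)t$, which is the second bound. \hfill$\blacksquare$

\end{document}
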